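# Inner Characterization of the Sets Defined by Finitely Many $\mathcal C^1$ Inequalities with an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which closed subsets of $\mathbb R^n$ are, near a given point, solution sets of finitely many $\mathcal C^1$ inequalities satisfying an error bound. This happens exactly when, near that point, the set is Fréchet regular and splits into finitely many pieces on which its tangent cone is uniformly continuous. For definable sets, the second condition means that the tangent cones have finitely many limits at each point. A quantitative version holds in every class $\mathcal C^{1,\omega}$ and gives a finiteness principle of Whitney type: if $m$ inequalities suffice, with uniform constants, on every set of at most $4^{m+1}$ test points, then a number of inequalities depending only on $m$ and $n$ suffices on the whole space. We apply these results to Mangasarian–Fromovitz reformulations, to the elimination of variables under a Lipschitz lifting assumption, and to max-type functions.

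**AMS classification numbers:** 90C30, 90C31, 49J52, 58C25, 14P10

**Key-words:** Error bounds, constraint qualifications, Fréchet regular sets, tangent cones, Whitney extension, finiteness principle.

## 1 Introduction and notations

Let $S\subset\mathbb R^n$ be defined near $\bar x\in S$ by $\mathcal C^1$ inequalities $g_1\le0,\dots,g_m\le0$. The system has an error bound at $\bar x$ if, for some $\tau>0$,
$$\tau\,d_S(x)\le\max_i g_i(x)^+\quad\text{for all }x\text{ near }\bar x.\tag{1.1}$$
Extending work of Zheng and Ng [24], Azé [4] characterized such estimates by inner conditions, which involve only points of $S$. He also showed that (1.1) is equivalent to the existence of uniformly bounded multipliers for all Lipschitz objectives, and that it forces $S$ to be Fréchet regular.

Property (1.1) depends on the system: it fails for $x^3\le0$ and holds for $x\le0$. When it fails, one would like to know whether another finite system would do better, or whether the obstruction lies in the set. We answer this question for arbitrary closed subsets of $\mathbb R^n$. Besides Fréchet regularity, one condition is needed: for some $q$, among any $q+1$ points of $S$ near $\bar x$, two have tangent cones whose distance is controlled by the distance between the points (Theorems 3.1 and 3.2). For definable sets, it suffices to count the limits of the tangent cones at each point (Theorem 3.3). In particular, some convex semialgebraic sets have a polynomial description satisfying Abadie's condition everywhere, and yet no finite $\mathcal C^1$ description with an error bound.

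The closest representation theorems that we know use a single nonsmooth inequality. They are due to Bangert [5] for sets of positive reach and to Cornet and Czarnecki [8] for epi-Lipschitzian sets. Characterizations of smooth manifolds by tangent cones are discussed in [20], and geometric properties of feasible regions in [16]. Corollary 3.1 is modelled on the finiteness principles of [6, 11], which concern a single unknown function. Here one must also decide which inequality is active at which point. We do this by an order argument, which was used in [1] to cover planar sets by Lipschitz graphs. We make no claim about $\mathcal C^2$ or polynomial descriptions, nor about the optimality of our bounds on the number of inequalities. Sections 4 to 6 contain the applications.

The norm is Euclidean, $B$ is the closed unit ball, and $B_r(x)$, $B_r[x]$ are the open and closed balls. For a nonempty closed set $S$ and $x\in S$, we write $T_S(x)$ for the contingent cone. Its polar $N_S(x)=T_S(x)^-$ is the Fréchet normal cone. Compactness of balls gives
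$$\liminf_{t\downarrow0}t^{-1}d_S(x+tw)\ge d_{T_S(x)}(w).\tag{1.2}$$

- The set $S$ is *Fréchet regular* at $\bar x$ if, for every $\varepsilon>0$, one has $\langle\xi,y-x\rangle\le\varepsilon\|y-x\|$ for all $x,y\in S$ near $\bar x$ and all $\xi\in N_S(x)\cap B$. Limits at $\bar x$ of Fréchet normals then belong to $N_S(\bar x)$, so that $T_S(\bar x)$ is convex [22, Corollary 6.30]. In $\mathbb R^n$ this notion agrees with that of [4] and with subsmoothness [3].

- The closed cones of $\mathbb R^n$ form a compact metric space for
$$\Delta(T,T')=\max_{w\in B}|d_T(w)-d_{T'}(w)|=\max\Big\{\max_{T\cap B}d_{T'},\ \max_{T'\cap B}d_T\Big\}.$$
The two expressions agree because a nearest point to $w$ in a cone has norm at most $\|w\|$.

- A *modulus* is a concave increasing bijection $\omega$ of $[0,+\infty)$. It is subadditive and satisfies
$$\omega(ct)\le c\,\omega(t)\ \ (c\ge1),\qquad\min(1,t/r)\le\omega(t)/\omega(r)\ \ (r>0).\tag{1.3}$$
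A map $v$ *has modulus* $\omega$ if $\|v(x)-v(y)\|\le\omega(\|x-y\|)$. Every bounded function on $(0,+\infty)$ tending to $0$ at $0$ is majorized by a modulus. A function is $\mathcal C^{1,\omega}$ if its gradient locally has modulus $c\,\omega$ for some $c$.

We use two classical facts about a nonempty closed set $Z\subset\mathbb R^n$. The constant $c_n$ depends only on $n$.

- *The Whitney–Glaeser theorem* ([12]; see also [23, Chapter VI]). If $v:Z\to\mathbb R^n$ has modulus $\omega$ and $|\langle v(x),y-x\rangle|\le\|y-x\|\,\omega(\|y-x\|)$ on $Z$, there is $G\in\mathcal C^1(\mathbb R^n)$ with $G=0$ and $\nabla G=v$ on $Z$, whose gradient has modulus $c_n\omega$.

- *The regularized distance* ([23, Chapter VI, Theorem 2]). There is a function $\varrho$ with $d_Z\le\varrho\le c_nd_Z$ which is smooth off $Z$ and satisfies there $\|\nabla\varrho\|\le c_n$ and $\|\nabla^2\varrho\|\le c_n/d_Z$.

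## 2 Inner necessary conditions for a finite description

From now on, $S$ is a nonempty closed subset of $\mathbb R^n$.

**Definition 2.1**

*(a) The set $S$ is finitely qualified at $\bar x\in S$ if it coincides near $\bar x$ with the solution set of finitely many $\mathcal C^1$ inequalities satisfying (1.1). It is finitely qualified in the class $\mathcal C^{1,\omega}$ if the functions can be taken in that class.*

*(b) Let $E\subset\mathbb R^n$, $m\ge1$ and $\tau>0$. An $(m,\tau,\omega)$-system for $S$ on $E$ is a family of $1$-Lipschitz functions $g_1,\dots,g_m\in\mathcal C^1(\mathbb R^n)$, whose gradients have modulus $\omega$, such that*
$$\max_ig_i\le0\ \text{ on }E\cap S,\qquad\max_ig_i\ge\tau\,d_S\ \text{ on }E\setminus S.$$

After multiplying by a cut-off function and by a constant, (a) amounts to the existence of such a system on a neighborhood of $\bar x$, with the prescribed $\omega$ in the $\mathcal C^{1,\omega}$ case. Equations are covered, since each is a pair of inequalities.

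We consider two conditions on a subset $A$ of $S$, where $q\ge1$ is an integer.

$(R_\omega)$ For all $x,y\in A$ and $\xi\in N_S(x)\cap B$, one has $\langle\xi,y-x\rangle\le\|y-x\|\,\omega(\|y-x\|)$.

$(P_{q,\omega})$ Among any $q+1$ distinct points of $A$, there are two, $x$ and $y$, such that $\Delta(T_S(x),T_S(y))\le\omega(\|x-y\|)$.

If $(R_\omega)$ holds on a relatively open subset of $S$, then $S$ is Fréchet regular there. Conversely, if $S$ is Fréchet regular at each point of a compact set $A\subset S$, a finite covering shows that $(R_\omega)$ holds on $A$ for some $\omega$.

Both conditions can be detected on finitely many test points. In the next statement, the system may depend on the test set.

**Proposition 2.1 Inner necessary conditions.** *Let $V\subset\mathbb R^n$ be open. Assume that $S$ has an $(m,\tau,\omega)$-system on each subset of $V$ with at most $4^{m+1}$ points. Then $(R_{\omega/\tau})$ and $(P_{2^m,\omega/\tau})$ hold on $S\cap V$.*

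**Proof.** Let $x,y\in S\cap V$ and $x_t=x+t(y-x)$, with $t>0$ small. If $\nabla g$ has modulus $\omega$, the mean value theorem on $[x,x_t]$ and $[x_t,y]$ gives
$$g(x_t)\le(1-t)g(x)+t\,g(y)+t\,\|y-x\|\,\omega(\|y-x\|).$$
Using a system on $\{x,y,x_t\}$, we get $\tau d_S(x_t)\le t\|y-x\|\omega(\|y-x\|)$. For $\xi\in N_S(x)\cap B$ we have $\langle\xi,y-x\rangle\le d_{T_S(x)}(y-x)$. Thus (1.2) yields $(R_{\omega/\tau})$.

Now let $q=2^m$, let $x_0,\dots,x_q\in S\cap V$, and set $T_j=T_S(x_j)$. For $j\ne l$, let $w_{jl}$ maximize $d_{T_j}$ on $T_l\cap B$, and let $e_{jl}$ be the maximum. Then $\Delta(T_j,T_l)=\max(e_{jl},e_{lj})$.

Fix $\eta\in(0,1)$. Choose $s_{jl}\in(0,\eta)$ and $p_{jl}\in S\cap V$ with
$$\|p_{jl}-x_l-s_{jl}w_{jl}\|\le\eta s_{jl}.$$
By (1.2), there is $0<t\le\eta\min s_{jl}$ such that the points $u_{jl}=x_j+tw_{jl}$ lie in $V$ and satisfy $d_S(u_{jl})\ge t(e_{jl}-\eta)$. There are at most $(q+1)(2q+1)\le4^{m+1}$ points $x_j,p_{jl},u_{jl}$. Let $(g_i)$ be a system on them. Two of the $2^m+1$ sets
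$$I_j=\{i:g_i(x_j)\ge-t\}$$
coincide, say $I_j=I_l$. We claim that
$$\tau(e_{jl}-\eta)\le\omega(\|x_j-x_l\|+2\eta)+2\eta.\tag{2.1}$$

We may assume $e_{jl}>\eta$, so that $u_{jl}\notin S$. Write $w=w_{jl}$ and $s=s_{jl}$. For some $i$ we have $g_i(u_{jl})\ge\tau t(e_{jl}-\eta)>0$. Since $g_i(x_j)\le0$, there is $a\in[x_j,u_{jl}]$ with
$$\langle\nabla g_i(a),w\rangle\ge\tau(e_{jl}-\eta).$$
As $g_i$ is $1$-Lipschitz, we also have $i\in I_j=I_l$. Together with $g_i(p_{jl})\le0$, this gives
$$g_i(x_l+sw)-g_i(x_l)\le\eta s+t\le2\eta s.$$
Hence $\langle\nabla g_i(b),w\rangle\le2\eta$ for some $b\in[x_l,x_l+sw]$. Subtracting proves (2.1). The same estimate holds for $e_{lj}$. To conclude, let $\eta\to0$ along a sequence for which the pair $\{j,l\}$ is constant. ■

**Remark 2.1** Suppose that one $(m,\tau,\omega)$-system serves on the whole of $V$, and let $I(x)=\{i:g_i(x)=0\}$ for $x\in S\cap V$. By (1.2), with $\max\emptyset=0$,
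$$\tau\,d_{T_S(x)}(w)\le\max_{i\in I(x)}\langle\nabla g_i(x),w\rangle^+.\tag{2.2}$$
If $I(x)=I(y)$ and $w\in T_S(y)\cap B$, then $\langle\nabla g_i(y),w\rangle\le0$ for $i\in I(x)$, so the right-hand side is at most $\omega(\|x-y\|)$. Thus $T_S$ has modulus $\omega/\tau$ on each set where $I(\cdot)$ is constant.

## 3 Inner characterization of finitely qualified sets

To prove the converse, we select finitely many normal fields on $S$, cut each of them into finitely many uniformly continuous pieces, and turn each piece into an inequality. The selections are generalized Steiner points, as in [9].

**Lemma 3.1** *Let $\delta\in(0,1)$. There exist $k$ and $L\ge1$, depending only on $n$ and $\delta$, and $L$-Lipschitz maps $s_1,\dots,s_k$ on the space of closed convex cones, such that $s_a(T)\in T^-\cap B$ and*
$$\max_a\langle s_a(T),\nu\rangle\ge1-\delta\quad\text{for every unit vector }\nu\in T^-.$$

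**Proof.** Let $e_1,\dots,e_k$ be a $\delta/4$-net of the unit sphere, and let $\theta_a$ be a smooth probability density supported in $B_{\delta/4}(e_a)$. Set
$$s_a(T)=\int\theta_a(w)\nabla d_T(w)\,dw=-\int d_T(w)\nabla\theta_a(w)\,dw.$$
The second expression is Lipschitz for $\Delta$. Since $d_T$ is the support function of $T^-\cap B$, we have, almost everywhere, $\nabla d_T(w)\in T^-\cap B$ and $\langle\nabla d_T(w),w\rangle=d_T(w)$. In particular $s_a(T)\in T^-\cap B$.

Choose $a$ with $\|e_a-\nu\|\le\delta/4$. Almost everywhere on the support of $\theta_a$,
$$\langle\nabla d_T(w),\nu\rangle\ge d_T(w)-\delta/2\ge d_T(\nu)-\delta=1-\delta.$$
Integrating gives the result. ■

The next lemma is Mirsky's decomposition [18], applied to each coordinate.

**Lemma 3.2** *Let $A\subset\mathbb R^n$ and $v:A\to\mathbb R^n$. Assume that among any $q+1$ distinct points of $A$, two satisfy $\|v(x)-v(y)\|\le\omega(\|x-y\|)$. Then $A$ is the union of at most $q^n$ sets on each of which $v$ has modulus $\sqrt n\,\omega$.*

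**Proof.** Write $x\prec_jy$ when $v_j(y)-v_j(x)>\omega(\|x-y\|)$. This is a strict partial order because $\omega$ is subadditive. By assumption, its chains have at most $q$ elements. Let $h_j(x)\in\{1,\dots,q\}$ be the largest cardinality of a chain ending at $x$. If $h_j(x)=h_j(y)$, the two points are incomparable, so that $|v_j(x)-v_j(y)|\le\omega(\|x-y\|)$. The level sets of $(h_1,\dots,h_n)$ have the required property. ■

**Lemma 3.3** *Let $\delta\in(0,1)$ and $\emptyset\ne Z\subset A\subset\mathbb R^n$. Let $v:Z\to B$ have modulus $\omega$ and satisfy*
$$\langle v(x),y-x\rangle\le\|y-x\|\,\omega(\|y-x\|)\quad\text{for all }x\in Z,\ y\in A.\tag{3.1}$$
*Then there is a $(1+\delta)$-Lipschitz function $g\in\mathcal C^1(\mathbb R^n)$ such that $g\le0$ on $A$, and $g=0$, $\nabla g=v$ on $Z$. Its gradient has modulus $c\,\omega$, where $c$ depends only on $n$ and $\delta$.*

**Proof.** All constants below depend only on $n$ and $\delta$. By continuity, we may assume that $Z$ and $A$ are closed. For $x,y\in Z$, exchanging $x$ and $y$ in (3.1) and using the modulus of $v$ gives
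$$|\langle v(x),y-x\rangle|\le2\|y-x\|\,\omega(\|y-x\|).$$
Let $G$ be given by the Whitney–Glaeser theorem. Expanding $G$ at a nearest point of $Z$ and using (3.1), we obtain
$$G\le c_0\,d_Z\,\omega(d_Z)\quad\text{on }A.\tag{3.2}$$

Let $\varrho$ be the regularized distance to $Z$ and set $h(x)=\int_0^{\varrho(x)}\omega$. By concavity, $h\ge\frac12d_Z\,\omega(d_Z)$. The function $h$ is $\mathcal C^1$, with $h=0$ and $\nabla h=0$ on $Z$, and $\nabla h=\omega(\varrho)\nabla\varrho$ elsewhere.

To estimate the modulus of $\nabla h$, let $t=\|x-y\|$. If $t\ge d_Z(x)/2$, both $\nabla h(x)$ and $\nabla h(y)$ have norm at most $c\,\omega(t)$. Otherwise $d_Z\ge d_Z(x)/2$ on $[x,y]$, and (1.3) gives
$$\|\nabla h(x)-\nabla h(y)\|\le c\,\omega(t)+c\,\omega(d_Z(x))\,t/d_Z(x)\le2c\,\omega(t).$$
Hence $G_1=G-2c_0h$ has all the required properties except the Lipschitz bound. Let $c_1\omega$ be a modulus of $\nabla G_1$.

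Define $r$ by $c_1\omega(r)=\delta/2$. Then $\|\nabla G_1\|\le1+\delta/2$ on $[d_Z\le r]$, and $\|\nabla G_1\|\le2$ on $[d_Z\le2r]$. Take a smooth $\chi:\mathbb R^n\to[0,1]$, equal to $1$ near $Z$ and supported in $[d_Z\le r]$, with $\|\nabla\chi\|\le c_2/r$ and $\|\nabla^2\chi\|\le c_2/r^2$. Set
$$\beta=\delta r/(2c_2),\qquad\psi(s)=\beta\tanh(s/\beta),\qquad g=\chi\cdot(\psi\circ G_1).$$
Then $g\le0$ on $A$, and $g$ has the prescribed values and gradients on $Z$. Moreover
$$\nabla g=\psi(G_1)\nabla\chi+\chi\,\psi'(G_1)\nabla G_1$$
has norm at most $1+\delta$. On any segment in $[d_Z\le2r]$, the maps $\psi(G_1)\nabla\chi$ and $\chi\psi'(G_1)$ are $(c/r)$-Lipschitz. Distinguishing the cases $t\le r$ and $t>r$, we get
$$\|\nabla g(x)-\nabla g(y)\|\le c\min(1,t/r)+c_1\omega(t).$$
Since $\omega(r)=\delta/(2c_1)$, we conclude by (1.3). ■

We come to the main result.

**Theorem 3.1 Construction of a finite system.** *For every $\varepsilon\in(0,1)$ there is $c=c(n,\varepsilon)$ with the following property. Let $V\subset\mathbb R^n$ be open, and assume that $(R_\omega)$ and $(P_{q,\omega})$ hold on $S\cap V$. Let $E$ be the set of points having a nearest point in $S$ that belongs to $V$. Then $S$ has an $(M,1-\varepsilon,c\,\omega)$-system on $E$ with $M\le c\,q^n$.*

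Note that $E=\mathbb R^n$ if $V=\mathbb R^n$, and that $E\supset B_\rho(\bar x)$ if $\bar x\in S$ and $V\supset B_{2\rho}(\bar x)$.

**Proof.** Let $\delta=\varepsilon/3$ and $A=S\cap V$. By $(R_\omega)$, the cones $T_S(x)$, $x\in A$, are convex. Lemma 3.1 therefore provides fields
$$v_a(x)=s_a(T_S(x))\in N_S(x)\cap B,\qquad1\le a\le k.$$
By $(P_{q,\omega})$ and Lemma 3.2, for each $a$ the set $A$ splits into at most $q^n$ pieces $Z$ on which $v_a$ has modulus $\sqrt nL\omega$. Condition $(R_\omega)$ gives (3.1), so Lemma 3.3 applies to each pair $(a,Z)$. We obtain at most $kq^n$ functions. They are nonpositive on $A=E\cap S$ and $(1+\delta)$-Lipschitz, and their gradients have modulus $c_1\omega$ with $c_1=c_1(n,\delta)$. Define $r$ by $c_1\omega(r)=\delta$.

Let $u\in E\setminus S$ with $d:=d_S(u)\le r$, and let $x\in A$ be a nearest point. Then $\nu=(u-x)/d\in N_S(x)$. Choose $a$ with $\langle v_a(x),\nu\rangle\ge1-\delta$, and let $g$ be the function attached to $a$ and to a piece containing $x$. Since $g(x)=0$ and $\nabla g(x)=v_a(x)$,
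$$g(u)\ge\big(1-\delta-c_1\omega(d)\big)d\ge(1-2\delta)\,d_S(u).$$

One more function takes care of the points with $d_S\ge r$. Let $\theta$ be a standard mollifier supported in $B_{\delta r}[0]$, and set $g_0=d_S*\theta-\delta r$. Then
$$d_S-2\delta r\le g_0\le d_S.$$
Thus $g_0\le0$ on $S$ and $g_0\ge(1-2\delta)d_S$ on $[d_S\ge r]$. The gradient of $g_0$ is bounded by $1$ and is $c_n/(\delta r)$-Lipschitz, so it has modulus $c\,\omega$ by (1.3).

Finally, divide all the functions by $1+\delta$ and use $(1-2\delta)/(1+\delta)\ge1-\varepsilon$. ■

**Corollary 3.1 Finiteness principle.** *Assume that $S$ has an $(m,\tau,\omega)$-system on each subset of $\mathbb R^n$ with at most $4^{m+1}$ points. Then, for every $\varepsilon\in(0,1)$, it has an $(M,1-\varepsilon,c\,\omega/\tau)$-system on $\mathbb R^n$, where $M\le c\,2^{mn}$ and $c=c(n,\varepsilon)$.*

**Proof.** Combine Proposition 2.1 and Theorem 3.1 with $V=\mathbb R^n$. ■

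**Theorem 3.2 Characterization of finitely qualified sets.** *For $\bar x\in S$, the following properties are equivalent.*

*(a) $S$ is finitely qualified at $\bar x$.*

*(b) For some neighborhood $V$ of $\bar x$, the set $S$ is Fréchet regular at each point of $S\cap V$, and $S\cap V$ is a finite union of sets on each of which $T_S$ is uniformly continuous.*

*(c) For some neighborhood $V$ of $\bar x$, some $q$ and some $\omega$, conditions $(R_\omega)$ and $(P_{q,\omega})$ hold on $S\cap V$.*

*For a given $\omega$, the set $S$ is finitely qualified at $\bar x$ in the class $\mathcal C^{1,\omega}$ if and only if (c) holds with a multiple of $\omega$.*

**Proof.** (a) $\Longrightarrow$ (b). This follows from Proposition 2.1 and Remark 2.1.

(b) $\Longrightarrow$ (c). Shrink $V$ to a compact neighborhood, and choose one modulus that serves for $(R_\omega)$ and for $T_S$ on every piece. Let $q$ be the number of pieces. Among $q+1$ points, two lie in the same piece.

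The implication (c) $\Longrightarrow$ (a) is Theorem 3.1. The last assertion follows from Proposition 2.1 and Theorem 3.1. ■

**Remark 3.1** Polyhedrality of the tangent cones is not assumed in (b) or (c). It is a consequence, by (2.2).

If $S$ is compact and finitely qualified at each of its points, it has a system on all of $\mathbb R^n$. Indeed, cover $S$ by finitely many open sets as in (c), add the corresponding integers $q$, and take a common modulus that is at least $1$ at a Lebesgue number of the cover. Theorem 3.1 then applies with $V=\mathbb R^n$.

We now fix an o-minimal structure on the real field, for instance the semialgebraic sets [10]. For $x\in S$, let $\mathcal T_S(x)$ be the set of all limits of sequences $T_S(x_k)$ with $x_k\in S$ and $x_k\to x$.

**Theorem 3.3 The definable case.** *Let $S$ be closed and definable, and let $\bar x\in S$. The following properties are equivalent.*

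*(a) $S$ is finitely qualified at $\bar x$.*

*(b) For every $x\in S$ near $\bar x$, the set $S$ is Fréchet regular at $x$ and $\mathcal T_S(x)$ is finite.*

*If these properties hold and $S$ is semialgebraic, the $\mathcal C^1$ functions in (a) can be taken semialgebraic.*

**Proof.** (a) $\Longrightarrow$ (b). Each piece in Theorem 3.2 (b) contributes at most one element to $\mathcal T_S(x)$.

(b) $\Longrightarrow$ (a). Let (b) hold on $A=S\cap B_\rho[\bar x]$. The function $(x,w)\mapsto d_{T_S(x)}(w)$ is definable and bounded on $A\times B$, and continuous in $w$. By [10, Chapter 6, §2], there is a finite definable partition $(A_i)$ of $A$ such that this function is jointly continuous on each $A_i\times B$. Hence $T_S$ is continuous on each $A_i$.

By the triangulation theorem [10, Chapter 8], there is a definable homeomorphism $\Phi$ from a compact finite simplicial complex onto $A$ that maps each open simplex $\sigma$ into some $A_i$. For $z\in\operatorname{cl}\sigma$, consider
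$$\bigcap_{r>0}\operatorname{cl}\{T_S(\Phi(z')):z'\in\sigma\cap B_r(z)\}.$$
Since $\sigma\cap B_r(z)$ is convex, this is a decreasing intersection of nonempty compact connected sets. It is therefore nonempty and connected. Being contained in the finite set $\mathcal T_S(\Phi(z))$, it is a singleton. Thus the restriction of $T_S\circ\Phi$ to $\sigma$ extends continuously to $\operatorname{cl}\sigma$. It follows that $T_S$ is uniformly continuous on $\Phi(\sigma)$, and Theorem 3.2 gives (a).

Now let $S$ be semialgebraic. For $e$ in a finite $1/2$-net of the unit sphere and $x\in\Phi(\sigma)$, let $v(x)$ be the projection of $e$ on $N_S(x)$. The projection depends continuously on the cone. Hence $v$ extends to a continuous semialgebraic field on $Z=\operatorname{cl}\Phi(\sigma)$, which satisfies the assumptions of Lemma 3.3 for some modulus.

A semialgebraic $\mathcal C^1$ Whitney field has a semialgebraic $\mathcal C^1$ extension [15]. So there is such a function $G$ with $G=0$ and $\nabla G=v$ on $Z$. On bounded sets, the optimal moduli in (3.1) and for $\nabla G$ are semialgebraic, hence $O(t^\alpha)$ for some rational $\alpha>0$. As in (3.2), $G\le c\,d_Z^{1+\alpha}$ on $A$.

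By [14], there is a semialgebraic function $\varrho$ with $d_Z\le\varrho\le c'd_Z$ which is $\mathcal C^1$ with bounded gradient off $Z$. Then $g=G-c\varrho^{1+\alpha}$ is semialgebraic, $\mathcal C^1$ and nonpositive on $A$, with $g=0$ and $\nabla g=v$ on $Z$.

If $x\in\Phi(\sigma)$ and $\nu\in N_S(x)$ is a unit vector with $\|e-\nu\|\le1/2$, then $\|v(x)-\nu\|\le1/2$, so that $\langle v(x),\nu\rangle\ge1/2$. Expanding at a nearest point, as in Theorem 3.1, we see that these finitely many functions satisfy $\max g\ge d_S/4$ outside $S$ near $\bar x$. ■

**Remark 3.2** By compactness of the space of cones, $\mathcal T_S(x)$ is finite if and only if there is $\alpha>0$ such that, for every $\varepsilon\in(0,\alpha)$, one has $\Delta(T_S(y),T_S(y'))\notin[\varepsilon,\alpha]$ for all $y,y'\in S$ near $x$. Hence (b) is a first-order statement. By Tarski's theorem, finite qualification is decidable for semialgebraic sets and points with rational data.

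**Example 3.1**

(a) The convex set $S=\{x\in\mathbb R^3:x_3\ge(x_2^2+x_1^4)^{1/2}\}$ is defined by
$$x_2-x_3\le0,\qquad-x_2-x_3\le0,\qquad x_2^2+x_1^4-x_3^2\le0.$$
This system satisfies Abadie's condition everywhere. At $0$, the tangent and linearized cones both equal $\{w:w_3\ge|w_2|\}$. Near any other boundary point, the third inequality alone defines $S$ and has a nonzero gradient. However, along the boundary curves $x_2=ax_1^2$, the tangent half-spaces converge at $0$ to
$$\{w:w_3\ge a(1+a^2)^{-1/2}w_2\}.$$
Thus $\mathcal T_S(0)$ is infinite, and no finite $\mathcal C^1$ system defining $S$ has an error bound at $0$.

(b) On $\{x\in\mathbb R^2:x_2(x_2-x_1^2)=0\}$ the map $T_S$ is continuous, but the set is not Fréchet regular at $0$. Together with (a), this shows that neither condition in Theorem 3.3 (b) can be omitted.

(c) Definability cannot be omitted either. Let $S$ be the epigraph of $t\mapsto\sum_k2^{-k}|t-r_k|$, where $(r_k)$ is dense in $[-1,1]$. It is convex, and each $\mathcal T_S(x)$ has at most four elements. Suppose that $S$ had a system near the boundary point above $0$. By (2.2), the closed sets $\{g_i=0,\ \|\nabla g_i\|\ge\tau\}$ would cover a boundary arc. One of them would contain a subarc, which is impossible because corners are dense.

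## 4 Multipliers and the Mangasarian–Fromovitz condition

By [4, Theorem 4.1], estimate (1.1) is equivalent to the Lagrange-Karush-Kuhn-Tucker property. This property says that, for some $\theta>0$, every local minimizer near $\bar x$ of a $\kappa$-Lipschitz function on $S$ has a multiplier of norm at most $\theta\kappa$. Theorem 3.2 therefore identifies the sets having a finite $\mathcal C^1$ formulation with this property.

For the system of Theorem 3.1, exact penalization [7, Proposition 2.4.3] gives multipliers with $\sum_i\lambda_i\le\kappa/(1-\varepsilon)$, while all constraint gradients have norm at most $1$.

We next compare error bounds with the classical qualification condition. Say that $S$ has a *Mangasarian–Fromovitz description* at $\bar x$ if it is locally defined by finitely many $\mathcal C^1$ constraints $h_j=0$, $g_i\le0$, all active at $\bar x$, such that the $\nabla h_j(\bar x)$ are linearly independent and some $w$ orthogonal to them satisfies $\langle\nabla g_i(\bar x),w\rangle<0$ for all $i$. Such reformulations are known to exist under constant rank assumptions [2, 17]. Here is the exact condition.

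**Theorem 4.1** *The set $S$ has a Mangasarian–Fromovitz description at $\bar x$ if and only if it is finitely qualified at $\bar x$ and $\dim T_S(x)$ is constant for $x\in S$ near $\bar x$.*

**Proof.** It is classical that the Mangasarian–Fromovitz condition implies an error bound and persists at nearby feasible points. With $p$ equations, the tangent cones at those points have dimension $n-p$.

Conversely, let $(g_i)$ define $S$ near $\bar x$ and satisfy (1.1). Let $A=S\cap B_\rho[\bar x]$ with $\rho$ small, so that $(R_\omega)$ holds near $A$. The subspaces
$$W(x)=T_S(x)^\perp=N_S(x)\cap(-N_S(x))$$
have closed graph and constant dimension $p$ on $A$. Hence they vary continuously.

Let $b_1,\dots,b_p$ be an orthonormal basis of $W(\bar x)$, and let $v_j(x)$ be the projection of $b_j$ on $W(x)$. Both $v_j(x)$ and $-v_j(x)$ lie in $N_S(x)\cap B$. After enlarging $\omega$, the Whitney–Glaeser theorem gives $\mathcal C^1$ functions $h_j$ vanishing on $A$, with $\nabla h_j(\bar x)=b_j$. Set
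$$J=\{i:g_i(\bar x)=0,\ \nabla g_i(\bar x)\notin W(\bar x)\}.$$
For $i\in J$, the linear form $\nabla g_i(\bar x)$ is nonpositive and not identically zero on $T_S(\bar x)$. It is therefore negative at any $w$ in the relative interior of that cone. So the system $h_j=0$, $g_i\le0$ ($i\in J$) satisfies the Mangasarian–Fromovitz condition, and it holds on $S$ near $\bar x$.

Suppose that it has solutions $u_k\notin S$ tending to $\bar x$, and let $x_k\in S$ be nearest to $u_k$. Passing to a subsequence, we may assume that $(u_k-x_k)/\|u_k-x_k\|\to\nu$ and that $g_i(u_k)\ge\tau\|u_k-x_k\|$ for a fixed $i$. Then $g_i(\bar x)=0$ and $i\notin J$, so $\nabla g_i(\bar x)\in W(\bar x)$. Since $g_i(x_k)\le0$, we get $\langle\nabla g_i(\bar x),\nu\rangle\ge\tau$. But $h_j(u_k)=h_j(x_k)=0$ gives $\nu\perp W(\bar x)$, a contradiction. ■

Up to reformulation, the only thing an error bound allows beyond the Mangasarian–Fromovitz condition is thus a drop in the dimension of the tangent cone. This occurs at the origin for the system $\pm x_2-x_1^2\le0$, which satisfies (1.1) with $\tau=1$.

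## 5 Applications to the elimination of variables

Preimages preserve Fréchet regularity under an error bound [4, Theorem 3.1]. For images, there is no formula producing new inequalities from the old ones. The inner conditions, however, pass to the image, and give a nonlinear form of Fourier–Motzkin elimination.

**Theorem 5.1 Elimination of variables.** *Let $C\subset\mathbb R^p$ and $S\subset\mathbb R^n$ be closed, let $\pi:\mathbb R^p\to\mathbb R^n$ be linear, and let $\bar z\in C$ and $\bar x=\pi\bar z$. Assume that*

- *$\pi z\in S$ for every $z\in C$ near $\bar z$;*
- *there exist $\kappa\ge1$ and $D\subset C$ containing $\bar z$ such that, for all $z\in D$ near $\bar z$ and $x\in S$ near $\bar x$, some $z'\in D$ satisfies*
$$\pi z'=x,\qquad\|z'-z\|\le\kappa\|x-\pi z\|.\tag{5.1}$$

*If $C$ is finitely qualified at $\bar z$ in the class $\mathcal C^{1,\omega}$, then so is $S$ at $\bar x$.*

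**Proof.** Let $W$ be an open neighborhood of $\bar z$ on which the assumptions hold, and such that $C$ satisfies $(R_{c\omega})$ and $(P_{q,c\omega})$ on $C\cap W$. Set $\Lambda=3^{q+1}\kappa$. Let $V=B_\rho(\bar x)$, with $\rho$ so small that $B_{\Lambda\rho}(\bar z)\subset W$ and (5.1) is available for $x\in S\cap V$.

We first show that any set of at most $q+1$ points of $S\cap V$ has a $\Lambda$-Lipschitz lifting to $D\cap W$. Start from $\bar x\mapsto\bar z$ and add the points one at a time. Suppose that the current lifting $\sigma$ is $\lambda$-Lipschitz, with $\lambda\ge\kappa$. Given a new point $x$, let $x'$ be a nearest point among those already lifted, and obtain $\sigma(x)$ from $\sigma(x')$ by (5.1). For any earlier point $y$,
$$\|\sigma(x)-\sigma(y)\|\le\kappa\|x-x'\|+\lambda\|x'-y\|\le3\lambda\|x-y\|.$$
This proves the claim, all lifted points staying in $B_{\Lambda\rho}(\bar z)$.

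If $z\in D\cap W$ and $x=\pi z\in V$, the two assumptions give
$$\pi T_C(z)\subset T_S(x),\qquad T_S(x)\cap B\subset\pi\big(T_C(z)\cap\kappa B\big).$$
In particular $\pi^*N_S(x)\subset N_C(z)$. Let $z,z'$ lift $x,x'$ as above, and let $\xi\in N_S(x)\cap B$. Then
$$\langle\xi,x'-x\rangle=\langle\pi^*\xi,z'-z\rangle\le c\,\|\pi\|\,\Lambda^2\|x'-x\|\,\omega(\|x'-x\|),$$
$$\Delta(T_S(x),T_S(x'))\le\kappa\,\|\pi\|\,\Delta(T_C(z),T_C(z')).$$
Lifting $q+1$ points and applying $(P_{q,c\omega})$ in $C$, we see that $(R_{c'\omega})$ and $(P_{q,c'\omega})$ hold on $S\cap V$ for some $c'$. Theorem 3.2 concludes the proof. ■

**Remark 5.1** Assumption (5.1) holds with $D=C$ when the multifunction $x\mapsto C\cap\pi^{-1}(x)$ has the Aubin property relative to $S$ at $(\bar x,\bar z)$. It also holds when this multifunction has a Lipschitz selection on $S$ near $\bar x$ with value $\bar z$ at $\bar x$. In that case $D$ is the range of the selection.

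## 6 Applications to max-type functions

**Lemma 6.1** *A function $f$ that is Lipschitz near $\bar x$ is the maximum of finitely many $\mathcal C^{1,\omega}$ functions near $\bar x$ if and only if its epigraph is finitely qualified at $(\bar x,f(\bar x))$ in the class $\mathcal C^{1,\omega}$.*

**Proof.** If $f=\max f_i$, the inequalities $f_i(x)-t\le0$ satisfy (1.1) with $\tau=1$.

Conversely, let $(g_i)$ define the epigraph with an error bound. The vector $(0,1)$ is interior to the tangent cones, so the proof of Theorem 4.1 applies with $p=0$. We may therefore keep only the active constraints with nonzero gradient, and these satisfy $\partial_tg_i<0$. By the implicit function theorem, $g_i(x,t)\le0$ reads $t\ge f_i(x)$, where $\nabla f_i=-\nabla_xg_i/\partial_tg_i$ has modulus $c\,\omega$. Hence $f=\max f_i$ near $\bar x$. ■

Piecewise smoothness in parametric programming is usually derived from constant rank and second-order conditions [19]. For the value function, an error bound and a Lipschitz selection of minimizers are enough.

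**Theorem 6.1 Structure of value functions.** *Let $F\subset\mathbb R^n\times\mathbb R^p$ be a closed multifunction whose graph is finitely qualified at $(\bar x,\bar y)$ in the class $\mathcal C^{1,\omega}$. Let $f_0$ be $\mathcal C^{1,\omega}$ and let*
$$f(x)=\inf\{f_0(x,y):y\in F(x)\}.$$
*Assume that for $x$ near $\bar x$ the infimum is attained at a point $y(x)$, where $y(\cdot)$ is Lipschitz and $y(\bar x)=\bar y$. Then, near $\bar x$, the function $f$ is the maximum of finitely many $\mathcal C^{1,\omega}$ functions.*

**Proof.** The function $f=f_0(\cdot,y(\cdot))$ is Lipschitz on a closed ball around $\bar x$. Let $S$ be its epigraph over this ball, and let
$$C=\{(x,y,t):(x,y)\in F,\ f_0(x,y)\le t\}.$$
Near $(\bar x,\bar y,f(\bar x))$ we have $d_C(x,y,t)\le c\,d_F(x,y)+(f_0(x,y)-t)^+$. So $C$ is finitely qualified there in the class $\mathcal C^{1,\omega}$. Apply Theorem 5.1 with $\pi(x,y,t)=(x,t)$ and $D=\{(x,y(x),t):(x,t)\in S\}$, and then Lemma 6.1. ■

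Finally, recall that $f$ is *lower-$\mathcal C^1$* if locally $f(x)=\max_{t\in\Theta}\varphi(x,t)$, where $\Theta$ is compact and $\varphi$, $\nabla_x\varphi$ are continuous. Let $\overline\nabla f(x)$ be the set of limits of $\nabla f(x_k)$ as $x_k\to x$ through points of differentiability. An obstruction to piecewise smoothness was found by Rockafellar [21]. For definable max-type functions we obtain a characterization.

**Theorem 6.2** *A definable function $f$ is the maximum of finitely many $\mathcal C^1$ functions near $\bar x$ if and only if it is lower-$\mathcal C^1$ near $\bar x$ and $\overline\nabla f(x)$ is finite for every $x$ near $\bar x$.*

**Proof.** If $f=\max f_i$, then $f$ is lower-$\mathcal C^1$ and $\overline\nabla f(x)\subset\{\nabla f_i(x)\}_i$.

Conversely, a lower-$\mathcal C^1$ function is locally Lipschitz and regular. Its subdifferential $\partial f(x)$ is the convex hull of the active gradients $\nabla_x\varphi(x,t)$, and also of $\overline\nabla f(x)$ [22, Theorems 10.31 and 9.61]. By uniform continuity of $\nabla_x\varphi$, there is a modulus $\omega$ such that, near $\bar x$,
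$$f(y)\ge f(x)+\langle\xi,y-x\rangle-\|y-x\|\,\omega(\|y-x\|)\quad\text{for all }\xi\in\partial f(x).$$
Thus the epigraph is Fréchet regular near $(\bar x,f(\bar x))$.

Its tangent cone at $(x,f(x))$ is the epigraph of the support function of $\overline\nabla f(x)$. If $x_k\to x$, a subsequence of $\overline\nabla f(x_k)$ converges in the Hausdorff metric to a subset of the finite set $\overline\nabla f(x)$. The tangent cones therefore have finitely many limits at each point. Theorem 3.3 and Lemma 6.1 give the result. ■

**Remark 6.1** Every element of $\overline\nabla f(x)$ is an active gradient $\nabla_x\varphi(x,t)$. Hence a definable lower-$\mathcal C^1$ function with finitely many maximizers $t$ at each $x$ is locally a finite maximum of $\mathcal C^1$ functions. The classical local reduction of semi-infinite programs [13] assumes that the maximizers are nondegenerate. In the definable case, and at the $\mathcal C^1$ level, their finiteness is sufficient.
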